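# A Short Proof of Exactness for Integer Programs that Learn Bow-Free and Arid Graphs

Claude

*Autonomous unpublished manuscript*

## Abstract

Bow-free and arid acyclic directed mixed graphs (ADMGs) model causal relationships when some variables are unobserved. Dash, Gonçalves, and Gao showed that a score-maximizing graph in either class can be found by solving an integer program over c-components. We give a short, self-contained proof of this theorem. It uses no intermediate propositions and treats both classes at once, since it needs only that each forbidden subgraph is connected by bidirected edges. We also shorten the analysis of their cutting planes and replace their computer verification of facets on three nodes with a direct proof for any number of nodes.

## 1 INTRODUCTION

Score-based learning seeks the graph that best explains a data set. For directed acyclic graphs (DAGs), this can be done exactly by integer programming (IP), with *cluster inequalities* excluding directed cycles (Jaakkola et al., 2010; Bartlett and Cussens, 2013). Chen et al. (2021) adapted the approach to ancestral ADMGs by assigning a variable to each c-component. More recently, Kook and Mogensen (2026) gave IP formulations based on graphical separation.

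Dash et al. (2025) introduced the formulations BIP and ARIP for bow-free and arid ADMGs. Their main result, Theorem 3.1, says that both are exact. Their proof, the only one we know, has three parts:

1. A proposition and its corollary localize forbidden structures to c-components, with separate arguments for the two classes.
2. A proposition of Chen et al. (2021), proved by two arguments by contradiction, handles directed cycles.
3. A final argument passes from solutions to graphs and back.

**Main Contributions** We replace this chain with three short equivalences, one for each type of constraint. All three come from one observation: a selected c-component holds exactly the edges that point into its district. The proof does not distinguish bow-free from arid graphs and never uses spanning trees or arborescences. It therefore covers every family of forbidden subgraphs that are connected by bidirected edges.

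The earlier proof is already elementary, and our gain is one of economy and generality. The underlying graph facts are known. Localization to districts is the idea of Dash et al. (2025, Proposition 2.1), and our treatment of cycles is the standard one for DAGs (Cussens et al., 2017a, Section 3.1).

We also reprove the other three theorems of Dash et al. (2025), keeping their numbering. In Theorem 3.2, the choice of one extremal node replaces an alternating-walk construction and yields a stronger inequality. In Theorem 3.4, explicit tight points replace a convex hull computation.

## 2 LEARNING PROBLEM

### 2.1 Preliminaries

Let $V=\{1,\dots,d\}$. A directed mixed graph (DMG) has directed edges $u\to v$ and bidirected edges $u\leftrightarrow v$, where $u\ne v$. The first kind has an *arrowhead* at $v$, and the second has arrowheads at both ends. An ADMG is a DMG without directed cycles.

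We call $u$ a *parent* of $v$ if $u\to v$, and an *ancestor* of $v$ if $u=v$ or a directed path leads from $u$ to $v$. In an ADMG, an ancestor $u\neq v$ of $v$ has fewer ancestors than $v$. Indeed, every ancestor of $u$ is an ancestor of $v$, and $v$ is not an ancestor of $u$.

The *districts* of a DMG are the node sets of the connected components of its bidirected part. A DMG with only one district is *bidirected-connected*. The *c-component* of a district $D$ is the subgraph formed by $D$ and all edges with an arrowhead in $D$. For a c-component $C$, we write $D_C$ for its district and $P_{C,i}$ for the parent set of $i\in D_C$. Thus the bidirected edges of $C$ connect $D_C$, and all arrowheads of $C$ lie in $D_C$.

We write $[v\leftarrow W]$ for the c-component with district $\{v\}$ and parent set $W$, and call it *trivial* if $W=\emptyset$. We write $[u\leftrightarrow v]$ for the c-component consisting of one bidirected edge.

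A *bow* is a pair of edges $u\to v$, $u\leftrightarrow v$. A *c-tree* is a DMG on at least two nodes whose bidirected edges form a spanning tree and whose directed edges form a spanning tree oriented toward a root. Bows are the two-node c-trees (Drton et al., 2011).

For a family $\mathcal F$ of DMGs on subsets of $V$, a graph is *$\mathcal F$-free* if none of its subgraphs belongs to $\mathcal F$. An ADMG is *bow-free* if it contains no bow, and *arid* if it contains no c-tree. In both cases the forbidden graphs are bidirected-connected by definition.

### 2.2 Graph Scores

The input is a set $\mathcal C$ of candidate c-components with real scores $s_C$. A DMG on $V$ is *composed from* $\mathcal C$ if all its c-components lie in $\mathcal C$, and its score is then the sum of their scores. The task is to find a highest-scoring bow-free (or arid) ADMG composed from $\mathcal C$. The Gaussian BIC score used by Dash et al. (2025) has this additive form. We assume nothing else about the scores or about $\mathcal C$.

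## 3 IP METHODS FOR BOW-FREE AND ARID GRAPHS

### 3.1 IP Formulation

A vector $z\in\{0,1\}^{\mathcal C}$ *selects* the c-components with $z_C=1$. Let $\mathcal G(z)$ be the DMG on $V$ formed by their edges. We denote the following program by IP($\mathcal F$):

$$\max_{z\in\{0,1\}^{\mathcal C}}\ \sum_{C\in\mathcal C}s_Cz_C \tag{1}$$

$$\text{s.t.}\quad \sum_{C:\,i\in D_C}z_C=1\qquad \forall i\in V, \tag{2}$$

$$\sum_{C:\,\exists i\in S\cap D_C,\ P_{C,i}\cap S=\emptyset}z_C\ge 1\qquad \forall\,\emptyset\ne S\subseteq V, \tag{3}$$

$$z_C=0\qquad\text{if $C$ is not $\mathcal F$-free.} \tag{4}$$

Taking $\mathcal F$ to be the bows gives BIP, and taking it to be the c-trees gives ARIP. Dash et al. (2025) also count a c-component with a directed cycle as non-arid. This does not change the feasible set, because (2) and (3) already exclude such c-components.

**Theorem 3.1.** *Let $\mathcal F$ be any family of bidirected-connected DMGs. Then $z\mapsto\mathcal G(z)$ is a score-preserving bijection from the feasible solutions of IP($\mathcal F$) to the $\mathcal F$-free ADMGs composed from $\mathcal C$. In particular, the optimal solutions of BIP (ARIP) correspond exactly to the score-maximizing bow-free (arid) ADMGs composed from $\mathcal C$.*

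When $\mathcal C$ contains all c-components, the optimum is over all bow-free (arid) ADMGs on $V$. The proofs are in the appendix.

### 3.2 Cutting Planes

Let BLP be the linear relaxation of BIP. For $\emptyset\ne S\subseteq V$, define two subsets of $\mathcal C$:

- $T_S$ consists of those $C$ for which $D_C\cap S\neq\emptyset$ and every node of $S\setminus D_C$ is a parent in $C$ of a node of $D_C\cap S$.
- $A_S$ consists of those $C$ for which every node of $S$ is an ancestor in $C$ of a node of $D_C\cap S$.

Clearly $T_S\subseteq A_S$. The corresponding inequalities are

$$\sum_{C\in T_S}z_C\le 1, \tag{5}$$

$$\sum_{C\in A_S}z_C\le 1. \tag{6}$$

Inequality (5) is due to Dash et al. (2025) and extends the set packing inequalities of Bartlett and Cussens (2013). Inequality (6) is our strengthening.

**Theorem 3.2.** *Every solution of BIP satisfies (6), and hence (5). If $|S|\ge3$ and $\mathcal C$ contains all c-components, some solution of BLP violates both.*

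For $|S|$ odd, Dash et al. (2025) also give

$$\sum_{C\in\mathcal C}\left\lfloor |D_C\cap S|/2\right\rfloor z_C\le\left\lfloor |S|/2\right\rfloor. \tag{7}$$

This is a version of the odd-set inequality for matchings (Edmonds, 1965), known in set partitioning as a subset-row inequality (Jepsen et al., 2008).

**Theorem 3.3.** *For $|S|$ odd, every solution of BIP satisfies (7). If also $|S|\ge3$ and $\mathcal C$ contains all c-components, some solution of BLP violates it.*

Let $\mathcal N$ be the set of all nontrivial, acyclic, bow-free c-components on $V$. The family variable polytope fBIP($d$) $\subseteq\mathbb R^{\mathcal N}$ is the convex hull of the c-component incidence vectors of the bow-free ADMGs on $V$. For $|S|\ge2$, trivial c-components have coefficient zero in (5)–(7), so these are valid inequalities for fBIP($d$).

**Theorem 3.4.** *Let $S\subseteq V$ with $|S|\ge2$.*

*(a) Inequality (6) defines a facet of fBIP($d$).*

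*(b) Inequality (5) defines a facet of fBIP($d$) if and only if $d\le3$ or $S=V$.*

*(c) If $|S|$ is odd, inequality (7) defines a facet of fBIP($d$).*

The case $d=3$ of (b) and (c) is the facet theorem of Dash et al. (2025), which they checked with the PORTA software.

## 4 CONCLUSION

The exactness of BIP and ARIP follows from reading each constraint as a statement about $\mathcal G(z)$. Bows and c-trees enter only through their bidirected connectivity, so other forbidden structures with this property can be excluded in the same way. Inequality (6) can be strictly stronger than (5) once districts of three nodes are allowed. We have not tested its effect on running times.

## A PROOFS

We recall each statement before proving it. Theorem 3.4 is treated in Appendix B.

**Theorem 3.1.** *If all members of $\mathcal F$ are bidirected-connected, then $z\mapsto\mathcal G(z)$ is a score-preserving bijection from the feasible solutions of IP($\mathcal F$) to the $\mathcal F$-free ADMGs composed from $\mathcal C$.*

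*Proof.* For binary $z$, constraint (2) says that the selected sets $D_C$ partition $V$. Since all arrowheads of $C$ lie in $D_C$, it then follows that

$$\text{each selected $C$ has exactly the edges of $\mathcal G(z)$ with an arrowhead in $D_C$.} \tag{$*$}$$

So no bidirected edge leaves the bidirected-connected set $D_C$, and the selected $C$ are precisely the c-components of $\mathcal G(z)$. Conversely, a DMG composed from $\mathcal C$ is recovered by selecting its c-components. Thus the binary solutions of (2) correspond bijectively, with equal scores, to the DMGs composed from $\mathcal C$. Fix such a solution $z$.

By ($*$), constraint (3) says that every nonempty $S$ has a node with no parent in $S$. This fails for the node set of a directed cycle. In an acyclic graph, a node of $S$ with the fewest ancestors is such a node. So (3) holds if and only if $\mathcal G(z)$ is acyclic.

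A member of $\mathcal F$ contained in $\mathcal G(z)$ has all its nodes in one district, so by ($*$) it lies in a selected $C$. Conversely, every selected $C$ lies in $\mathcal G(z)$. So (4) holds if and only if $\mathcal G(z)$ is $\mathcal F$-free. □

**Theorem 3.2.** *Every solution of BIP satisfies (6), and hence (5). If $|S|\ge3$ and $\mathcal C$ contains all c-components, some solution of BLP violates both.*

*Proof.* Choose $v\in S$ with the most ancestors in the ADMG $\mathcal G(z)$. Then $v$ is an ancestor of no other node of $S$, so every selected $C\in A_S$ has $v\in D_C$. By (2), there is at most one such $C$.

For the second claim we extend a known three-node example (Jaakkola et al., 2010; Bartlett and Cussens, 2013, Section 6). Give weight $1/2$ to both $[v\leftarrow S\setminus\{v\}]$ and $[v\leftarrow\emptyset]$ for each $v\in S$. Give weight $1$ to $[v\leftarrow\emptyset]$ for each $v\notin S$, and weight $0$ to everything else.

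Constraints (2) and (4) hold. For a singleton, (3) follows from (2). For a larger set, the trivial c-components alone contribute at least $1$ to (3). The left sides of (5) and (6) equal $|S|/2>1$. □

The restriction $|S|\geq 3$ cannot be dropped for (5). When $|S|=1$, (5) follows from (2). When $|S|=2$, add the two equations (2) for $S$ and subtract (3). The resulting inequality has right side $1$ and nonnegative coefficients, and its coefficients on $T_S$ are at least $1$.

**Theorem 3.3.** *For $|S|$ odd, every solution of BIP satisfies (7). If also $|S|\ge3$ and $\mathcal C$ contains all c-components, some solution of BLP violates it.*

*Proof.* We follow the rounding argument of Dash et al. (2025). The numbers $|D_C\cap S|$ for the selected $C$ sum to $|S|$. So the left side of (7) is an integer that is at most $|S|/2$.

For the second claim, fix an undirected cycle with node set $S$. Give weight $1/2$ to $[u\leftrightarrow v]$ for each of its edges $uv$, weight $1$ to $[v\leftarrow\emptyset]$ for each $v\notin S$, and weight $0$ to everything else. Then (2) and (4) hold, and (3) follows from (2) because no directed edges are used. The left side of (7) is $|S|/2>\lfloor |S|/2\rfloor$. □

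## B CUTTING PLANES

Let $e_C$ be the unit vector of $C\in\mathcal N$. If some members of $\mathcal N$ have disjoint districts and an acyclic union, then the sum of their unit vectors lies in fBIP($d$). To see this, select trivial c-components at the uncovered nodes and apply the equivalences in the proof of Theorem 3.1. In particular, fBIP($d$) contains $0$ and every $e_C$, so it is full-dimensional. In this section $T_S$ and $A_S$ are taken within $\mathcal N$.

Part (a) uses the maximal-clique argument of Padberg (1973); similar points appear for DAGs in Cussens et al. (2017b, Lemma 3). Part (c) uses the usual exchange argument for matchings. See Bulhões et al. (2018) for related facets of set packing polytopes.

*Proof of Theorem 3.4.* **(a)** For $C\in A_S$, the point $e_C$ is tight for (6). For $C\in\mathcal N\setminus A_S$, choose $v\in S$ that is not an ancestor in $C$ of any node of $D_C\cap S$. In particular, $v\notin D_C$. Put $C'=[v\leftarrow S\setminus\{v\}]\in A_S$.

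A directed cycle in $C\cup C'$ would consist of an edge $s\to v$ with $s\in S$ and a directed path in $C$ from $v$ to $s$. The last arrowhead of this path would put $s$ in $D_C\cap S$, contrary to the choice of $v$. Hence $e_C+e_{C'}$ lies in fBIP($d$), and it is tight.

These $|\mathcal N|$ tight points span $\mathbb R^{\mathcal N}$, so they are affinely independent. Since $0$ is not tight, (6) defines a facet.

**(b)** Suppose $C\in A_S\setminus T_S$. Then some $v\in S\setminus D_C$ has a shortest directed path in $C$ to $D_C\cap S$ with at least two edges. Its last edge $w\to s$ has $w\in D_C\setminus S$, so $S\ne V$. Also $D_C\neq\{w,s\}$, since otherwise $C$ would contain a bow. Therefore $|D_C|\ge3$, and $d\ge4$ because $v\notin D_C$. Consequently, if $d\le3$ or $S=V$, then $T_S=A_S$ and (a) applies.

Now let $d\ge4$ and $S\ne V$. Choose distinct $v,s\in S$, a node $w\notin S$, and a fourth node $u$. Let $C$ have district $\{w,u,s\}$ and edges

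$$v\to w\to s,\qquad w\leftrightarrow u\leftrightarrow s,\qquad x\to s\quad(x\in S\setminus\{v,s,u\}).$$

Then $C\in A_S$. The only child of $v$ is $w\notin S$, so $C\notin T_S$. By (6) and nonnegativity, every point of fBIP($d$) that is tight for (5) also satisfies $z_C=0$. These two equations are independent, so (5) does not define a facet.

**(c)** Let $|S|=2k+1$, and identify each pair $uv$ in $S$ with $[u\leftrightarrow v]$. Every matching of $k$ pairs in $S$ gives a tight point for (7). Suppose all tight points satisfy $a^Tz=b$.

For distinct $u,v,w\in S$, extend a perfect matching of $S\setminus\{u,v,w\}$ by either $uv$ or $uw$. Both points are tight, so $a_{uv}=a_{uw}$. Hence all pairs in $S$ have a common coefficient $\alpha$, and $b=k\alpha$.

Take any $C\in\mathcal N$ and put $m=\lfloor|D_C\cap S|/2\rfloor$. Since $|S|$ is odd, $S\setminus D_C$ contains $k-m$ disjoint pairs. Adding them to $C$ introduces no directed edges and gives a tight point. Thus $a_C+(k-m)\alpha=k\alpha$, so $a_C=m\alpha$.

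Every equation satisfied by the face is therefore a multiple of (7) at equality, and the face is a facet. □

All auxiliary c-components in the proofs of Theorems 3.2–3.4 are arid. These three theorems therefore also hold, with the same proofs, for ARIP, its linear relaxation, and its family variable polytope.
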